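# Identification of Self-Censoring Mechanisms by Data Fusion: Complete Criteria and an Undecidability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary sample that is missing at random can restore identification when a variable causes its own missingness. Wang, Ghassami and Shpitser showed this for data with a single missingness indicator. We ask which such self-censoring can be repaired when each variable has its own indicator and the indicators are conditionally independent. For the outcome mean, and for every margin of the target law, we give a complete graphical criterion and an inverse probability weighted estimator. For the full law we give an exact criterion and find a sharp threshold. If every indicator depends on at most two potentially missing variables besides its own, the full law is identified exactly when the auxiliary sample records the parents of each self-censoring indicator and no two self-censoring variables censor each other. If three are allowed, identification is undecidable, even when the auxiliary sample reveals the whole target law.

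## 1 Introduction

Nonresponse often depends on the value that goes unreported. Such data are missing not at random (MNAR), and the dependence of a variable's missingness on that same variable is called *self-censoring*. It is a basic obstacle in graphical models of missing data (Mohan et al., 2013). Nabi et al. (2020) proved that the full law of a missing data directed acyclic graph (DAG) is identified if and only if the graph contains neither self-censoring nor a second local structure, the colluder.

External information can remove this obstacle. Known margins identify additive nonresponse models (Hirano et al., 2001; Sadinle and Reiter, 2019; Akande et al., 2021), and unbiased external data can correct selection bias (Bareinboim et al., 2014). Completeness conditions on the observed law offer another route (Y. Li et al., 2023). The search procedure of Tikka et al. (2021) accepts several data sources, but is not complete for missing data.

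Our starting point is Model 1 of Wang, Ghassami and Shpitser (2023). There a self-censoring variable $M$ and an outcome $Y$ share one indicator, and an auxiliary sample in which $M$ is missing at random (MAR) identifies the mean of $Y$. The shared indicator is restrictive. To enforce it, their COVID-19 analysis reduces 125,737 primary records to 78,119.

We give each variable its own indicator and ask which self-censoring the auxiliary sample repairs. We place no additive structure on the propensity scores and assume no completeness condition. The answer has three parts.

1. The outcome mean is identified if and only if a reachability condition holds (Theorem 1).
2. The full law is identified if and only if the auxiliary sample records enough variables and a digraph derived from the DAG is *rigid* (Theorem 2). For out-degree at most two, rigidity means that there is no cycle of length two (Theorem 3).
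3. For out-degree three, no algorithm decides whether the full law is identified (Theorem 4).

Thus the local criterion of Nabi et al. has no effective counterpart once an auxiliary sample is added. To our knowledge, these are the first completeness and undecidability results for this setting. Conditional independence implication is known to be undecidable (C. T. Li, 2023), but our target law has no independence restrictions, and our proof does not use that result.

The proofs draw on several earlier ideas: additive secret sharing, hat guessing games (Butler et al., 2008), locally consistent families of margins (Vorob'ev, 1962), and consistency in cyclic Bayesian networks (Baier et al., 2022). The reduction uses a group constructed by Kharlampovich (1981).

Section 2 fixes notation. Section 3 states the assumptions and the identification results, Section 4 gives an estimator, and Section 5 discusses limitations. Proofs are in the Appendix.

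## 2 Preliminaries

**Missing data.** Let $X$ be fully observed covariates. Let $Z_i^{(1)}$, $i\in V$, be potentially missing variables, called *items*, one of which is the outcome $Y^{(1)}$. Item $i$ is observed when its indicator $R_i$ equals 1. We write $R_S=1$ when all items in $S$ are observed.

**Directed graphs.** Let $P_i\subseteq V$ be the set of items that are parents of $R_i$ in the missing data DAG. Item $i$ is *self-censoring* if $i\in P_i$. The *dependence digraph* $D$ has vertex set $V$ and an arc $i\to j$ for each $j\in P_i\setminus\{i\}$. It may have cycles. We write $V_*$ for the set of self-censoring items and $D_*$ for the subgraph they induce.

In any loopless digraph, $N(i)$ is the set of out-neighbours of $i$, and $N[i]=N(i)\cup\{i\}$ is the *view* of $i$. A *2-cycle* is a pair of arcs $i\to j\to i$. A *transitive triangle* consists of arcs $b\to c\to k$ and $b\to k$.

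**Problem setup.** The primary domain, $G=1$, records $X$, the indicators and the observed items. The auxiliary domain, $G=2$, records $X$ and a subset $A\subseteq V$ of the items, subject to one indicator $R^{\mathrm{aux}}$. A self-censoring item $i$ is *covered* if $P_i\subseteq A$.

**Estimands.** We consider the mean $\beta=\mathbb E[Y^{(1)}\mid G=1]$, the margins of the target law $p(X,Z^{(1)}\mid G=1)$, and the full law $p(X,Z^{(1)},R\mid G=1)$. The full law is needed to learn why items are missing, or to impute them given the missingness pattern. An estimand is *identified* if, for every choice of finite state spaces, any two laws in the model with the same pooled observed law agree on it.

## 3 Identification

### 3.1 Data Fusion Assumptions

The first two assumptions are those of Wang et al. (2023).

**Assumption 1 (Auxiliary MAR).** $Z_A^{(1)}\perp\!\!\!\perp R^{\mathrm{aux}}\mid X,G=2$.

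**Assumption 2 (Selection at random).** $Z_A^{(1)}\perp\!\!\!\perp G\mid X$.

**Assumption 3 (Itemwise MNAR).** Given $X$, $Z^{(1)}$ and $G=1$, the indicators $R_i$ are independent, and $R_i=1$ with probability $\pi_i(X,Z^{(1)}_{P_i})$.

**Assumption 4 (Positivity).** State spaces are finite. Every value of $(X,G)$ and every cell of the target law has positive probability. All response probabilities lie in $(0,1)$.

The model is otherwise unrestricted, and these assumptions are in force throughout. We work within a stratum of $X$ and suppress $X$, $G=1$ and the superscript $(1)$. By Assumptions 1 and 2, the auxiliary domain contributes exactly the margin $p(z_A)$. The primary domain supplies the functions
$$\mu_S(z_S)=p(z_S,R_S=1),\qquad S\subseteq V.$$

### 3.2 The Outcome Mean

**Theorem 1 (Margins of the target law).** *Let $B\subseteq V$ with $B\not\subseteq A$. Let $S$ be the set of items reachable from $B$ in $D$, including $B$. Then $p(z_B)$ is identified if and only if every self-censoring item in $S$ is covered. In that case $p(z_S)=\mu_S W$, where*
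$$W=W_0\,\frac{p(z_{A\cap S})}{\sum_{z_{S\setminus A}}\mu_SW_0},\qquad W_0=\prod_{i\in S\setminus V_*}\frac{\mu_{S\setminus\{i\}}}{\sum_{z_i}\mu_S}.\tag{1}$$
*If $Y\notin A$, the same condition with $B=\{Y\}$ is necessary and sufficient for identification of $\beta$.*

For example, take two items $M$ and $Y$, with $A=\{M\}$. If $P_M=P_Y=\{M\}$, then (1) gives the Model 1 functional of Wang et al., now with separate indicators. If instead $P_M=\{M,Y\}$, then $\beta$ is not identified, although the outcome does not censor itself.

### 3.3 The Full Law

Under coverage, the data determine the product of the self-censoring propensity scores. The remaining question is whether a factor can be moved from some scores to others without changing the observed law.

**Definition 1.** Give each vertex of a digraph a finite state space. An *exchange* is a family of real functions $h_i(z_{N[i]})$, one for each vertex, with the following properties, where $h_T=\sum_{i\in T}h_i$.

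- **(E1)** The sum of all the $h_i$ is identically zero.
- **(E2)** For every vertex set $T$ and every value of the coordinates outside $T$, the function $z_T\mapsto h_T(z)$ either vanishes identically or takes both signs.

The digraph is *rigid* if, for all finite state spaces, its only exchange is the zero family.

**Theorem 2 (Full law).** *The full law is identified if and only if every self-censoring item is covered and $D_*$ is rigid.*

The criterion involves no probabilities. This is because any exchange, after the state spaces are enlarged, is the log-ratio of two observationally equivalent mechanisms. When $A=\varnothing$, the theorem reduces to the condition of no self-censoring in Nabi et al. (2020).

### 3.4 Sparse Mechanisms

A 2-cycle on $i,j$ carries the exchange $h_i=z_iz_j=-h_j$, with $z_i,z_j\in\{\pm1\}$ and all other functions zero. So a 2-cycle in $D_*$ always prevents identification. In sparse graphs, nothing else destroys rigidity.

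**Theorem 3 (Complete graphical criterion).** *Suppose that each strong component of $D_*$ either (a) has maximum out-degree at most two, or (b) contains no transitive triangle. Then the full law is identified if and only if every self-censoring item is covered and $D_*$ has no 2-cycle. This equivalence also holds whenever at most four items are self-censoring.*

In particular, under coverage, a directed cycle of three or more self-censoring items is identified.

### 3.5 Three Additional Parents

Both numerical bounds in Theorem 3 are sharp.

**Proposition 1.** *Let $A=V=\{1,\dots,5\}$ and*
$$P_1=\{1,2,5\},\quad P_2=\{2,3\},\quad P_3=\{1,3\},\quad P_4=\{1,2,3,4\},\quad P_5=\{2,4,5\}.$$
*Every item is covered and there is no 2-cycle, but the full law is not identified.*

One might hope to complete the criterion by listing further obstructions. No effective list exists.

**Theorem 4 (Undecidability).** *No algorithm decides from $(V,A,(P_i)_{i\in V})$ whether the full law is identified. This remains true when $A=V_*=V$ and $D$ has no 2-cycle and has maximum out-degree three.*

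**Corollary 1.** *No computable function of the DAG bounds the number of categories needed to witness nonidentification. No recursively enumerable proof system is sound and complete for identification of the full law.*

## 4 Estimation

Under the condition of Theorem 1 with $B=\{Y\}$,
$$\beta=\mathbb E[\mathbf 1\{R_S=1\}\,W\,Y\mid G=1].$$
Compute $\hat W$ from (1) using empirical frequencies within strata of $X$. Take $p(z_{A\cap S})$ from the auxiliary respondents.

**Proposition 2.** *Under independent sampling from the pooled law, the estimator $\hat\beta=\hat{\mathbb E}[\mathbf 1\{R_S=1\}\hat WY\mid G=1]$ is consistent and asymptotically normal at the parametric rate.*

The weight involves the self-censoring scores only through their product. The estimator is therefore valid even when the individual scores are not identified.

## 5 Discussion

With one indicator, an auxiliary sample that records the causes of missingness identifies both the target law and the mechanism. With one indicator per item, these two problems separate. The first has a linear-time criterion. The second has one when each indicator has at most two additional parents, and is undecidable with three.

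Our positive results assume finite state spaces and conditionally independent indicators. We have not extended them to continuous items or to edges between indicators. Theorem 4 applies to every class of models that contains ours. It concerns identification for all laws in the model, as is usual for graphical criteria. A particular law may still be identified through additional rank conditions.

## Appendix A: Proofs

Put $q=\mu_V$, $w_i=1/\pi_i$ and $w_T=\prod_{i\in T}w_i$. Primes denote a second law.

**Lemma 1.** *Two laws have the same observed data, primary and auxiliary, if and only if $q=q'$ and*
$$\sum_{z_T}q\,(w'_T-w_T)=0\quad\text{for all }T\subseteq V,\qquad\qquad \sum_{z_{V\setminus A}}q\,(w'_V-w_V)=0.\tag{2}$$
*Any positive functions $q(z)$, $w_i(z_{P_i})$, $w_i'(z_{P_i})$ satisfying (2) come from two such laws after rescaling.*

*Proof.* By inclusion–exclusion, the primary observed law is equivalent to the family $(\mu_S)$. Assumption 3 gives $\mu_{V\setminus T}=\sum_{z_T}qw_T$ and $p=qw_V$. This proves the first claim.

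For the second, multiply all weights by a common constant so that they exceed 1. Then scale $q$ so that $\sum qw_V=1$. Equations (2) are preserved, and the case $T=V$ gives $\sum qw'_V=1$. ∎

### A.1 Proof of Theorem 1 and Proposition 2

*Sufficiency.* Since $P_i\subseteq S$ for all $i\in S$, we have $\mu_S=p(z_S)\prod_{i\in S}\pi_i$. If $i\in S\setminus V_*$, then $w_i$ does not depend on $z_i$, so
$$\mu_{S\setminus\{i\}}=\sum_{z_i}\mu_Sw_i=w_i\sum_{z_i}\mu_S.$$
Hence $\mu_SW_0=p(z_S)\prod_{i\in S\cap V_*}\pi_i$. By coverage, the last product depends only on $z_{A\cap S}$. Normalizing $\mu_SW_0$ over $z_{S\setminus A}$ therefore gives $p(z_{S\setminus A}\mid z_{A\cap S})$, which proves (1).

*Necessity.* Take a path $j_0\to\dots\to j_m=i$, with $m\ge0$, from $j_0\in B$ to an uncovered self-censoring item $i$. Choose $l\in P_i\setminus A$. Each item will be a tuple of coordinates in $\{\pm1\}$. Assign distinct coordinates as follows:

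- $\varepsilon$ to item $i$, and $\varepsilon'$ to item $l$;
- $b_s$ to item $j_s$, for $1\le s\le m$;
- $f_j$ to each item $j\in B$.

Give any remaining item an unused coordinate. With $f=\prod_{j\in B}f_j$, set
$$q=1+\tfrac12\varepsilon\varepsilon' f\prod_s b_s,\qquad w_{j_{s-1}}=w'_{j_{s-1}}=1+\tfrac12b_s,\qquad w'_i=1+\tfrac12\varepsilon\varepsilon'.$$
All other weights, including $w_i$, equal 1.

If $i\notin T$, then $w_T'=w_T$. If $i\in T$, then $q(w_T'-w_T)$ is a positive combination of the monomials
$$\varepsilon\varepsilon'\prod_{s\in U}b_s\quad\text{and}\quad f\prod_{s\notin U}b_s,\qquad U\subseteq\{s:j_{s-1}\in T\}.$$
Each monomial contains a coordinate of an item in $T$. For the first type it is $\varepsilon$. For the second, take the least $s$ with $j_s\in T$; the coordinate is $f_{j_0}$ if $s=0$, and $b_s$ otherwise. Each monomial also contains a coordinate of an item outside $A$, namely $\varepsilon'$ or a factor of $f$. So (2) holds.

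For $T=V$ the monomial $f$ itself occurs, and hence $\sum_z f\,(p'-p)\ne0$. The two laws of $Z_B$ differ. If $B=\{Y\}$, the states of $Y$ can be coded by distinct real numbers so that the means differ. ∎

The estimator in Proposition 2 is a rational function of multinomial frequencies. At the true frequencies it equals $\beta$ and its denominators are positive. The delta method applies. ∎

### A.2 Proof of Theorem 2

If coverage fails, then $V\not\subseteq A$, and Theorem 1 shows that the target law is not identified. We may therefore assume coverage.

*Rigidity implies identification.* Take two observationally equivalent laws. By the proof of Theorem 1, $w_V=w'_V$, and $w_i=w_i'$ for $i\notin V_*$. Thus the functions $h_i=\log(w_i'/w_i)$, $i\in V_*$, sum to zero. For $T\subseteq V_*$, equation (2) reads
$$\sum_{z_T}qw_T(e^{h_T}-1)=0,$$
which implies (E2). For each fixed $z_{V\setminus V_*}$ we thus have an exchange on $D_*$. By rigidity it vanishes.

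*A nonzero exchange implies nonidentification.* Make the items outside $V_*$ independent of everything else, with constant propensity scores. We may then assume $V=V_*$, so that $P_i=N[i]$. Let $h$ be a nonzero exchange.

For each nonempty $C\subseteq V$, property (E2) provides a strictly positive probability kernel $\kappa_C$ for $z_C$, given the other coordinates in $\bigcup_{i\in C}P_i$, such that $\sum_{z_C}\kappa_Ce^{h_C}=1$. For $U\subseteq V$, let $K_U$ be the product of the $\kappa_C$ over the strong components $C$ of the subgraph induced by $U$, with $K_\varnothing=1$. Order these components so that arcs point forward, and sum them out in that order. This gives
$$\sum_{z_U}K_U=\sum_{z_U}K_Ue^{h_U}=1.\tag{3}$$

We now enlarge the state spaces. Fix an integer $n\ge3$ and let $\delta=1/n$. For each $i$ and each $j\in P_i$, add a coordinate $\xi_{ij}\in\mathbb Z/n\mathbb Z$ to item $j$. Let
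$$s_i=\mathbf 1\Big\{\sum_{j\in P_i}\xi_{ij}=0\Big\}.$$
On $\{0,1\}$, define
$$\tau_0=(1-\delta,\delta),\qquad\tau_1=(\delta,1-\delta),\qquad\phi_a(s)=\frac{\mathbf 1\{s=a\}-\delta}{1-2\delta}.$$
Then $\sum_s\tau_b(s)\phi_a(s)=\mathbf 1\{a=b\}$. Set
$$q=\sum_{U\subseteq V}K_U(z)\prod_{i\in U}\phi_1(s_i)\prod_{i\notin U}\phi_0(s_i),\qquad w_i=\frac{\tau_1(s_i)}{\tau_0(s_i)},\qquad w_i'=w_ie^{h_i(z)}.$$
As a function of $(z,s)$, $q$ converges to $K_{\{i:s_i=1\}}(z)>0$ as $n\to\infty$. So $q>0$ for large $n$. The weights $w_i,w_i'$ depend only on the items in $P_i$.

Fix $T$ and let $F=\{i:P_i\cap T=\varnothing\}$, which is disjoint from $T$. Average uniformly over the new coordinates of the items in $T$. The $s_i$ with $i\in F$ stay fixed, and the others are independent with law $\tau_0$. Multiplication by $w_T$ changes this law to $\tau_1$ for $i\in T$. The average of $qw_T$ is therefore
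$$\sum_{U\subseteq F}K_{T\cup U}(z)\prod_{i\in U}\phi_1(s_i)\prod_{i\in F\setminus U}\phi_0(s_i).$$
There are no arcs from $F$ to $T$. Hence $K_{T\cup U}=K_TK_U$, and $K_U$ does not depend on $z_T$. The average is thus $K_T$ times a factor free of $z_T$. Multiplying by $e^{h_T}-1$ and summing over $z_T$ gives zero, by (3).

This is the first equation in (2). The second holds because $w_V'=w_V$ by (E1). Since $h\neq 0$, the two mechanisms differ. ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *A digraph whose strong components are rigid is rigid.*

*Proof.* Order the components so that arcs point forward. Given a nonzero exchange, let $C$ be the first component on which some $h_i$ is nonzero. By (E1), $h_C$ is minus the sum over later components, so it does not depend on $z_C$. By (E2), $h_C=0$. Fixing the coordinates outside $C$ suitably now gives a nonzero exchange on $C$. ∎

**Lemma 3.** *Suppose that for all finite state spaces and all strictly positive kernels $k_i(z_i\mid z_{N(i)})$, there are strictly positive laws $\nu_i(z_{N[i]})$ with $\nu_i(z_i\mid z_{N(i)})=k_i$ whose margins agree on intersections of views. Then the digraph is rigid.*

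*Proof.* Let $h$ be an exchange. By (E2), we can choose $k_i$ so that $\sum_{z_i}k_ih_i\ge0$, with strict inequality unless $h_i(\cdot,z_{N(i)})\equiv0$. If $h\ne0$, then $\sum_i\mathbb E_{\nu_i}h_i>0$.

Take the ANOVA decomposition $h_i=\sum_{B\subseteq N[i]}h_{i,B}(z_B)$ with respect to the uniform product law. By (E1) and uniqueness of the decomposition, $\sum_ih_{i,B}=0$ for each $B$. All $\nu_i$ with $B\subseteq N[i]$ have the same $B$-margin. Hence $\sum_i\mathbb E_{\nu_i}h_i=0$, so $h=0$. ∎

In the next two proofs, $\eta>0$ is the smallest entry of the given kernels $k_i$.

**Lemma 4.** *A digraph with no 2-cycle and maximum out-degree at most two is rigid.*

*Proof.* Consider the compact convex set of families $(m,c)$, where $m_j$ is a law for $z_j$, $c_{ab}(z_a\mid z_b)$ is a kernel for each arc $a\to b$, and all entries are at least $\eta$.

Define a law $m_Q$ for each set $Q$ of at most two vertices. If $Q$ contains no arc, take the product of the $m_j$, $j\in Q$. If $Q=\{a,b\}$ with $a\to b$, take the unique table with margins $m_a,m_b$ obtained by rescaling the rows and columns of $c_{ab}$ (Sinkhorn, 1967). This table is continuous in $(m,c)$. Indeed, a limit of such tables has the limiting margins and satisfies the limiting cross-product equations, which force it to be positive and determine it.

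Put $\nu_i=k_i\,m_{N(i)}$. Map $(m,c)$ to the family with entries $\nu_i(z_i)$ and $\nu_i(z_i\mid z_b)$, $b\in N(i)$. These are averages of entries of $k_i$, so the map preserves the set. By Brouwer's theorem it has a fixed point.

At a fixed point, $\nu_i$ has margin $m_j$ for every $j\in N[i]$. For $b\in N(i)$, its margin on $\{i,b\}$ is $c_{ib}m_b$, which has margins $m_i,m_b$. By uniqueness it equals $m_{\{i,b\}}$. Its margin on $N(i)$ is $m_{N(i)}$ by construction. Thus $\nu_i$ has margin $m_Q$ on every $Q\subseteq N[i]$ with $|Q|\le2$.

The views of two distinct vertices share at most two vertices, since otherwise they would be equal and give a 2-cycle. Lemma 3 applies. ∎

A *labeling* in a group $\Gamma$ assigns $g_{ab}\in\Gamma$ to each ordered pair of vertices in a common view, so that $g_{ab}g_{bc}=g_{ac}$ whenever $a,b,c$ lie in one view. To specify a labeling, it suffices to *place* the vertices of each view at elements $\theta(a)\in\Gamma$, so that $g_{ab}=\theta(a)^{-1}\theta(b)$ does not depend on the view. The label of a walk is the product of the labels of its arcs.

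**Lemma 5.** *Suppose a digraph has a labeling in a countable solvable group $\Gamma$ under which no closed walk of positive length has label 1. Then it is rigid.*

*Proof.* Form the digraph with vertices $(\gamma,i)$, $\gamma\in\Gamma$, and arcs $(\gamma,i)\to(\gamma g_{ij},j)$ for $i\to j$. By hypothesis it is acyclic. Give $(\gamma,i)$ the state space of $i$. Let $\mathcal M$ be the set of probability measures on the product space that satisfy, at every $(\gamma,i)$, the following conditions:

- each configuration of its view has probability at least $\eta^{|N[i]|}$;
- its conditional law given its out-neighbours is $k_i$.

These conditions are convex and weakly closed. Any finitely many of them can be met: freeze the coordinates outside the views involved, and draw the others from the kernels, each after its out-neighbours. So $\mathcal M$ is nonempty, compact and convex. It is invariant under left translation by $\Gamma$.

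Solvable groups are amenable. An amenable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point (Day, 1961). Hence $\mathcal M$ contains an invariant measure. Let $\nu_i$ be its margin on the view of $(1,i)$.

Suppose $a\in B=N[i]\cap N[j]$. The copies of $B$ in the views of $(1,i)$ and $(1,j)$ are both translates of $\{(g_{ab},b):b\in B\}$. So $\nu_i$ and $\nu_j$ agree on $B$, and Lemma 3 applies. ∎

*Proof of Theorem 3.* Necessity follows from Theorem 2 and the exchange in Section 3.4. For sufficiency, Lemma 2 lets us treat one strong component at a time. Case (a) is Lemma 4.

In case (b), take $\Gamma=\mathbb Z$. In each view $N[i]$, place $i$ at 0 and its out-neighbours at 1. This is consistent because there is no 2-cycle and no arc joins two out-neighbours of a vertex. The label of a walk is its length, so Lemma 5 applies.

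Finally, a strong component with at most four vertices and no 2-cycle satisfies (a). If it has more than one vertex, each vertex has an in-neighbour, which is not an out-neighbour. ∎

### A.4 Proof of Proposition 1

Fix a vertex $r$ and consider directed walks ending at $r$, including the trivial walk $(r)$. Call the first vertex of a walk its *head*, and write $\omega^-$ for $\omega$ with its head deleted. Let $\sim$ be the smallest reflexive, symmetric relation on these walks such that:

- **(W1)** $\omega\sim\omega^-$ for every walk of positive length;
- **(W2)** if $\alpha\sim\alpha'$, $\alpha'\sim\alpha''$ and the three heads lie in one view, then $\alpha\sim\alpha''$.

**Lemma 6.** *Suppose $\lambda\sim(r)$ for a closed walk $\lambda$ at $r$ of positive length. Suppose also that the vertices off $\lambda$ can be listed so that each listed vertex $c$ has arcs $b\to c\to k$ and $b\to k$, with $b,k$ on $\lambda$ or earlier in the list. Then the digraph is not rigid.*

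*Proof.* The vertices of $\lambda$, together with any initial segment of the list, induce a strongly connected subgraph. In particular, the whole digraph is strongly connected.

*Step 1: separating walks.* For every proper vertex set $T\ni r$, there are walks $\alpha_T\sim\alpha'_T$ with the same head, such that $\alpha_T$ lies in $T$ and $\alpha'_T$ does not. If $T$ omits a vertex of $\lambda$, take $(r)$ and $\lambda$. Otherwise, let $c$ be the first listed vertex outside $T$, with $b,k$ as in the hypothesis. Take a walk $\omega$ from $k$ to $r$ inside $T$. Then $b\omega\sim bc\omega$, by (W1) and (W2) within $N[b]$.

Fix derivations of these finitely many relations. Let $L$ bound the length of every walk they use.

*Step 2: state spaces.* The state of vertex $i$ consists of a sign $s_i$ and one bit $z(\omega)$ for each walk $\omega$ with head $i$ and length at most $L$. For each nonempty proper $T$ and each sign $\sigma$, let $E_{T,\sigma}$ be the set of configurations such that:

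- $s_i=\sigma$ for all $i\in T$;
- $z(\omega)=z(\omega^-)$ for every such walk of positive length with head in $T$;
- $z(\alpha_T)\ne z(\alpha'_T)$, if $r\in T$.

Every configuration outside $T$ extends to a member of $E_{T,\sigma}$. Indeed, the second requirement defines the bits in $T$ recursively, leaving $z((r))$ free if $r\in T$. In that case $z(\alpha_T)=z((r))$, whereas $z(\alpha'_T)$ equals a bit held outside $T$. So the third requirement can be met.

It therefore suffices to find $h$ satisfying (E1) with $\sigma h_T>0$ on every $E_{T,\sigma}$. Such an $h$ is a nonzero exchange.

*Step 3: duality.* Suppose there is no such $h$. By Gordan's theorem of the alternative, there are nonnegative measures $\rho_{T,\sigma}$ on the sets $E_{T,\sigma}$, not all zero, with
$$\sum_{T,\sigma}\sigma\int h_T\,d\rho_{T,\sigma}=0\quad\text{for every $h$ satisfying (E1)}.$$
Put $\nu_i^\sigma=\sum_{T\ni i}\rho_{T,\sigma}$. Take $h_i=-h_j$ to be any function of $z_{N[i]\cap N[j]}$, with all other functions zero. We find that $\nu_i^+-\nu_i^-$ and $\nu_j^+-\nu_j^-$ have the same margin on $N[i]\cap N[j]$.

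For an arc $i\to j$, evaluate this identity on the event $s_j=\sigma$. Writing $\|\cdot\|$ for total mass,
$$\|\nu_j^\sigma\|=\nu_i^\sigma(s_j=\sigma)-\nu_i^{-\sigma}(s_j=\sigma)\le\|\nu_i^\sigma\|.$$
Strong connectivity forces equality on every arc. So $\|\nu_i^\sigma\|$ does not depend on $i$, and under $\nu_i^\sigma$ all signs in $N[i]$ equal $\sigma$. Consequently, for each $\sigma$ separately, the measures $\nu_i^\sigma$ agree on nonempty intersections of views. Fix a sign $\sigma$ for which they are nonzero.

*Step 4: contradiction.* Suppose $\alpha\sim\alpha'$ occurs in one of the fixed derivations. We claim that $z(\alpha)=z(\alpha')$ almost everywhere under $\nu_i^\sigma$, for every view $N[i]$ containing both heads. By Step 3, it suffices to check one such view. For (W1), use the view of the head of $\omega$ and the definition of $E_{T,\sigma}$. For (W2), use the view containing all three heads. The claim follows by induction.

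Since $\nu_r^\sigma\ne0$, some $T\ni r$ has $\rho_{T,\sigma}\ne0$. The common head $i$ of $\alpha_T$ and $\alpha'_T$ lies in $T$, so $\rho_{T,\sigma}\le\nu_i^\sigma$. But $z(\alpha_T)\ne z(\alpha'_T)$ on $E_{T,\sigma}$, which contradicts the claim. ∎

*Proof of Proposition 1.* Take $r=1$ and $\lambda=(1,2,3,1)$. All its vertices lie in $N[4]$, so $\lambda\sim(1)$. List vertex 5, using $1\to5\to2$ and $1\to2$. Then list vertex 4, using $5\to4\to2$ and $5\to2$. Apply Lemma 6 and Theorem 2. ∎

### A.5 Proof of Theorem 4 and Corollary 1

Kharlampovich (1981) constructed a finitely presented solvable group $K$ whose word problem is undecidable. Fix a finite presentation of $K$ with nonempty relators. Given a word $v$ in its generators and their inverses, we construct a digraph $H_v$ that is rigid if and only if $v\ne1$ in $K$. Taking $D=H_v$ and $A=V_*=V$, the result then follows from Theorem 2.

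**Letters and equations.** The *group letters* are the generators of $K$, a new generator $t$, and their inverses. Let $\mathcal R$ consist of the relators of $K$ and the words $ss^{-1}$ for all group letters $s$. Put $u=vtv^{-1}t^{-1}$. Add two further letters $e,a$, and consider the finite list of equations
$$se=es\ \ (s\text{ a group letter}),\qquad \rho=e^{|\rho|}\ \ (\rho\in\mathcal R),\qquad e^{|u|}a=u.\tag{4}$$

Let $\Gamma=(\mathbb Z\wr K)\times\mathbb Z$, a countable solvable group. Here $t$ generates the copy of $\mathbb Z$ indexed by the identity of $K$. We call the second coordinate of an element of $\Gamma$ its *degree*.

Label each group letter $s$ by $(s,1)$, the letter $e$ by $(1,1)$, and the letter $a$ by $(u,0)$. The two sides of each equation in (4) have the same label. If $v\ne1$ in $K$, then $u$ is the difference of two distinct basis elements of $\bigoplus_K\mathbb Z$, so it has infinite order.

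**Stage 1: the base.** Number the letters $1,\dots,d$, with $a$ last. Take vertices $0,\dots,2d$, with arcs $j\to j+1$ for $0\le j<2d$ and $2l\to0$ for $1\le l\le d$. Identify letter $l$ with the closed walk $(0,1,\dots,2l,0)$. Words then become closed walks at $r=0$, and $a$ visits every base vertex.

Give the arc $2l\to0$ the label of letter $l$, and give the other arcs label 1. The views of distinct vertices share at most one vertex, so these labels extend to a labeling.

**Ladders.** Let $x_0,\dots,x_m$ be a sequence of existing vertices in which consecutive terms are joined by an arc in either direction. A *ladder* along it consists of new vertices $b_1,\dots,b_m$ and arcs
$$b_k\to x_{k-1},\qquad b_k\to x_k,\qquad b_k\to b_{k+1}\ \ (k<m).$$
Put $\theta_0=1$ and $\theta_k=\theta_{k-1}g_{x_{k-1}x_k}$. In each new view, place the ladder vertices at 1 and $x_j$ at $\theta_j$.

This extends the labeling. The only old vertices that share a view with $b_k$ are among $x_{k-2},x_{k-1},x_k$. Consecutive terms are distinct, and $x_{k-2}=x_k$ implies $\theta_{k-2}=\theta_k$.

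**Stage 2: the equations.** For each equation $\omega=\omega'$ in (4), attach a ladder $c_1,\dots,c_m$ along $\omega$ and a ladder $c'_1,\dots,c'_{m'}$ along $\omega'$. For each of the following triples, add a new vertex with arcs to its three members:
$$\{0,c_1,c_1'\},\qquad\{0,c_m,c'_{m'}\},\qquad\text{every triple of vertices from these two ladders}.$$
In these views, place all nonbase vertices at 1. Place vertex 0 at 1 in the first view, and at the common label of $\omega$ and $\omega'$ in the second. This again extends the labeling.

We claim that $\omega\sim\omega'$. Let $\zeta_k=(c_k,\dots,c_m,0)$, and let $\omega_k$ be $\omega$ with its first $k$ vertices deleted. Define $\zeta'_k$ likewise.

Within $N[c_m]$ we have $\zeta_m\sim(0)\sim\omega_{m-1}$. Within $N[c_k]$, downward induction gives
$$\zeta_k\sim\zeta_{k+1}\sim\omega_k\sim\omega_{k-1}.$$
Thus $\zeta_1\sim\omega$, and likewise $\zeta_1'\sim\omega'$. The second triple gives $\zeta_m\sim\zeta'_{m'}$. The triples of ladder vertices make $\sim$ transitive on all the $\zeta_k,\zeta'_k$, so $\zeta_1\sim\zeta_1'$. The first triple now gives $\omega\sim\omega'$. Arcs added later only enlarge $\sim$.

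**Stage 3: the spine.** At this point every arc has nonnegative degree, and every vertex has a directed path to 0. Choose a spanning tree directed towards 0, and an integer $n$ larger than the sum of the degrees of its arcs.

Form a sequence $x_0,\dots,x_m$ in two parts. The first part is the walk $e^n$ without its initial vertex, so $x_0=1$ and $x_1=2$. The second part is a depth-first tour of the tree from 0. Attach a ladder $b_1,\dots,b_m$ along this sequence, called the *spine*. Add the arc $0\to b_1$, and place all of $N[0]=\{0,1,b_1\}$ at the identity. This is consistent, because $g_{01}$ and $\theta_0$ are the identity and $0\notin N[b_1]$.

In the first part, $\theta_j$ is the label of a base walk of positive length from 0 to $x_j$. In the second part, $\theta_j$ is the label of $e^n$ times the inverse of the label of the tree path from $x_j$ to 0. It therefore has positive degree.

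This completes $H_v$. The digraph is computable from $v$, has maximum out-degree three, and has no 2-cycle.

**If $v\ne1$, then $H_v$ is rigid.** Suppose a closed walk of positive length has label 1. All arcs have nonnegative degree, so it uses only arcs of degree zero.

The Stage 2 vertices induce an acyclic subgraph. They can be entered only from the spine, through arcs of positive degree. So the walk avoids them. Each visit to the spine is then an excursion
$$0\to b_1\to\dots\to b_k\to x_j,$$
with $x_j$ in the first part of the sequence. Replace each excursion by a base walk of positive length with the same endpoints and label.

We obtain a closed base walk of positive length with label 1. After a cyclic shift it is a nonempty word. Its degree is zero, so it is a positive power of $a$. This is impossible, because $u$ has infinite order. Lemma 5 applies.

**If $v=1$, then $H_v$ is not rigid.** Rules (W1) and (W2) are preserved when a common closed walk at 0 is appended to all walks. Also, if $\alpha,\alpha'$ have the same head $j$ and $i\to j$, then working within $N[i]$ shows that $i\alpha\sim i\alpha'$ if and only if $\alpha\sim\alpha'$. Hence $\sim$ is a left-cancellative congruence on words. By Stage 2 it contains the equations (4).

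Since $v=1$, the word $u$ is trivial in the free product $K*\langle t\rangle$. It can therefore be reduced to the empty word by inserting and deleting members of $\mathcal R$. Pad every word in such a reduction on the left with copies of $e$, to a common length $\ell$. The first two families in (4) make consecutive padded words equivalent, so $e^{\ell-|u|}u\sim e^\ell$. The last equation gives $e^\ell a\sim e^\ell$, and cancellation gives $a\sim(0)$.

Apply Lemma 6 with $\lambda=a$. List the nonbase vertices in order of first appearance in $b_1,x_1,b_2,x_2,\dots,b_m,x_m$. The required triangles are:

- for $b_1$, the arcs $0\to b_1\to1$ and $0\to1$;
- for $b_{k+1}$, the arcs $b_k\to b_{k+1}\to x_k$ and $b_k\to x_k$;
- for a new vertex $x_k$, the arcs $b_k\to x_k\to x_{k-1}$ and $b_k\to x_{k-1}$.

In the last case the arc $x_k\to x_{k-1}$ exists because the tour first reaches a vertex from its parent in the tree. So $H_v$ is not rigid, and Theorem 4 follows. ∎

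*Proof of Corollary 1.* For fixed numbers of categories, nonidentification is an existential statement about polynomial equations and inequalities over the reals. It is therefore decidable, by Tarski's theorem. A computable bound on the numbers of categories would then contradict Theorem 4.

Searching over all numbers of categories shows that the nonidentified models are recursively enumerable. A sound and complete proof system would make the identified models recursively enumerable too, again contradicting Theorem 4. ∎
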